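# Nonlinear rescaling without logarithmic convexity: polynomial and analytic convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear rescaling (NR) method, with a fixed penalty parameter and exact minimization, for convex programs that satisfy Slater's condition and have a nonempty compact optimal set. Polyak and Teboulle proved dual convergence and ergodic primal convergence when the derivative of the scaling function is logarithmically convex. We show that for polynomial data neither this hypothesis nor the averaging is needed. For every scaling function, the whole primal sequence converges to the same optimal solution, and all dual limit points are optimal. For real analytic data, either the same conclusion holds or the primal iterates tend to infinity. The second alternative is impossible for barrier scaling functions and for those whose derivative has a decreasing exponential minorant. It does occur for the quadratic-logarithmic and log-sigmoid functions, for which we construct an analytic program whose NR multipliers converge to a nonoptimal point.

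*Keywords:* Convex optimization; Nonlinear rescaling; Modified barrier functions; Augmented Lagrangians; Primal convergence

## 1. Introduction

A nonlinear rescaling method replaces each constraint $g_i(x)\ge0$ of a convex program by $\mu^{-1}\psi(\mu g_i(x))\ge 0$, where the scaling function $\psi$ is increasing and strictly concave. It then alternates between minimizing the Lagrangian of the new problem and updating the multipliers. The exponential multiplier method [22] and the modified barrier methods [13] are the best known instances.

The basic convergence theorem for a fixed $\mu$ is due to Polyak and Teboulle [15, Theorem 4.9]. It assumes Slater's condition, a nonempty compact optimal set, and logarithmic convexity of $\psi'$, which is their hypothesis (A6). It concludes that the multipliers converge to a dual solution, that the objective values converge to the optimal value, and that the *averages* of the primal iterates are bounded with optimal limit points. Three questions are left open there:

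- Can (A6) be removed?
- Does the primal sequence itself converge?
- Is the method globally convergent with the quadratic-logarithmic scaling function, which performs well in computations but violates (A6)?

The first contribution of this paper is a positive answer to all three questions for convex polynomial programs, under the same two assumptions on the problem. This class includes linear, quadratic and quadratically constrained programs, however degenerate. The primal limit is the lexicographic center of the optimal set, so it does not depend on $\psi$, on $\mu$, or on the initial multipliers. Every dual limit point is optimal, and the dual sequence converges under a mild smoothness condition on $\psi$ at the origin.

The result is part of a dichotomy for faithfully convex data, a class that contains all real analytic convex functions. Whatever the scaling function, the primal sequence either converges to the lexicographic center or tends to infinity. Besides the polynomial case, we exclude the second alternative when $\psi$ is a barrier, when $\psi'(t)\ge ce^{-\kappa t}$ for some $c,\kappa>0$, and when the objective has bounded level sets. Section 2 describes the method, Section 3 develops the tools, and Section 4 proves the theorem. Section 5 applies it to particular scaling functions.

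Our second contribution, in Section 6, shows that "polynomial" cannot be replaced by "analytic". For the quadratic-logarithmic function we construct a problem with an analytic objective and five nonnegativity constraints on which the method fails from an open set of starting points. Section 7 lists what remains open.

We close this section by placing these results among earlier ones. Dual and ergodic primal convergence of the exponential method were proved by Tseng and Bertsekas [22]. The analyses of general kernels by Iusem, Svaiter and Teboulle [9] and by Teboulle [20] rest on an inequality equivalent to

$$\psi'(t)\ge e^{\psi''(0)t}\quad\text{for all }t, \tag{1.1}$$

which follows from (A6). Primal convergence was obtained by Polyak [13] under nondegeneracy assumptions. For linear programs, Powell [16] proved convergence of the logarithmic modified barrier method to a Chebyshev center, and Iusem and Teboulle [10] treated a family of kernels under other assumptions. Kernels with a quadratic branch are analyzed in [1,4] for a different algorithm, in which each penalty parameter is tied to its multiplier.

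More recent work gives ergodic rates for Bregman augmented Lagrangians [11,24], and convergence of Bregman proximal iterates [6], which correspond to our dual sequence. For penalty and barrier *trajectories*, the lexicographic center appears in [7], and weak analyticity is used to identify limits in [12]. We know of no published theorem that gives primal convergence for degenerate nonlinear programs with an arbitrary scaling function.

## 2. The nonlinear rescaling algorithm

Let $f,-g_1,\dots,-g_m$ be convex and continuously differentiable on $\mathbb R^n$, and consider

$$(P)\qquad f^*=\min\{f(x): g_i(x)\ge0,\ i=1,\dots,m\}.$$

The Lagrangian is $L(x,u)=f(x)-\sum_{i=1}^m u_ig_i(x)$, and the dual function is $h(u)=\inf_xL(x,u)$. As in [15], we assume throughout:

**(P1)** The optimal set $X^*$ is nonempty and compact.

**(P2)** There is a point $x^\circ$ with $g_i(x^\circ)>0$ for all $i$.

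By (P1) the data have no common direction of recession [17, Section 8]. Hence

$$\{x: f(x)\le C,\ g_i(x)\ge -C,\ i=1,\dots,m\}\ \text{ is bounded for every }C. \tag{2.1}$$

A *scaling function* is a function $\psi:(a,\infty)\to\mathbb R$, where $-\infty\le a<0$, such that $\psi(0)=0$, $\psi'(0)=1$, and $\psi'$ is continuous, positive and strictly decreasing. We denote this class by $\Psi$. It contains the class used in [15]. We call $\psi$ a *barrier* if $a>-\infty$.

Given $\mu>0$ and $u^0\in\mathbb R^m_{++}$, an *NR sequence* is any sequence that satisfies, for $s\ge1$,

$$x^s\in\operatorname{argmin}\Big\{f(x)-\mu^{-1}\sum_{i=1}^m u_i^{s-1}\psi(\mu g_i(x)) : \mu g_i(x)>a\ \text{for all } i\Big\}, \tag{2.2}$$

$$u_i^s=u_i^{s-1}\psi'(\mu g_i(x^s)),\qquad i=1,\dots,m. \tag{2.3}$$

The existence of the minimizers is part of this definition. In Section 6 it is verified directly. The triples $(f,g,\mu)$ and $(\mu f,\mu g,1)$ give the same iterates, so **we take $\mu=1$ from now on**, without loss of generality.

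The following facts are essentially Propositions 4.1–4.3 of [15]. We include the proof because our class $\Psi$ is larger.

**Proposition 2.1.** *The point $x^s$ minimizes $L(\cdot,u^s)$, the sequence $\{u^s\}$ is bounded, and $h(u^s)$ increases to a limit $h_\infty\le f^*$. The numbers*

$$\Delta_s=\sum_{i=1}^m(u_i^{s-1}-u_i^s)g_i(x^s)$$

*are nonnegative and summable. Moreover, $u_i^sg_i(x^s)\to0$, $u^s-u^{s-1}\to0$ and $f(x^s)\to h_\infty$.*

**Proof.** Stationarity in (2.2) gives $\nabla_xL(x^s,u^s)=0$. By (2.3), every term of $\Delta_s$ is nonnegative. For $s\ge2$,

$$h(u^{s-1})\le L(x^s,u^{s-1})=h(u^s)-\Delta_s.$$

With weak duality, this gives the assertions on $h(u^s)$ and $\Delta_s$. The inequality $h(u^1)\le L(x^\circ,u^s)$ bounds $u^s$.

Since $\psi'$ is strictly decreasing, for $\tau>a$ and $0<\varepsilon<\tau-a$ there is $c_\varepsilon>0$ such that

$$|\psi'(t)-\psi'(\tau)|\ge c_\varepsilon(1+\psi'(t))\quad\text{whenever }|t-\tau|\ge\varepsilon. \tag{2.4}$$

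Take $\tau=0$. If $|g_i(x^s)|\ge\varepsilon$, then $u_i^s|g_i(x^s)|\le\Delta_s/c_\varepsilon$ and $|u_i^s-u_i^{s-1}|\le\Delta_s/\varepsilon$. If $|g_i(x^s)|<\varepsilon$, both quantities are small with $\varepsilon$, uniformly in $s$. Hence both tend to zero, and $f(x^s)=h(u^s)+\sum_i u_i^sg_i(x^s)\to h_\infty$. $\square$

Following Rockafellar [18], a convex function is *faithfully convex* if, whenever it is affine on a segment, it is affine on the whole line through that segment. It is then affine, with the same slope, on all parallel lines [17, Section 8]. Real analytic convex functions have this property, as do strictly convex functions. In Sections 3 and 4 we assume:

**(F)** The functions $f,-g_1,\dots,-g_m$ are faithfully convex.

For $x\in X^*$, arrange $g_1(x),\dots,g_m(x)$ in increasing order. A point of $X^*$ is the *lexicographic center* if its ordered vector is lexicographically larger than that of every other point of $X^*$.

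## 3. Weighted means of the constraints

It is convenient to treat the objective as one more constraint. Put

$$I=\{0,1,\dots,m\},\qquad g_0=h_\infty-f,\qquad u_0^s=1.$$

By Proposition 2.1, $x^s$ maximizes $\sum_{i\in I}u_i^sg_i$, and

$$\sum_{i\in I}u_i^s|g_i(x^s)|\to0. \tag{3.1}$$

Let $N_i$ be the subspace of directions along which $g_i$ is constant. By (F), if $g_i$ is constant on a segment, then the direction of that segment lies in $N_i$. Write $N_J=\bigcap_{i\in J}N_i$, with $N_\emptyset=\mathbb R^n$. By (P1), $N_I=\{0\}$.

For a subspace $V$, the notation "$z^k\to y$ mod $V$" means $\operatorname{dist}(z^k-y,V)\to0$. For $V\ne\{0\}$ define

$$K(V)=\{i\in I:V\not\subset N_i\},\qquad p_i^s(V)=\frac{u_i^s}{\sum_{k\in K(V)}u_k^s}\quad(i\in K(V)),$$

$$R^s(V)=\sum_{i\in K(V)}p_i^s(V)\,g_i(x^s).$$

We omit $V$ when it is fixed, and we write $\langle p,g\rangle=\sum_i p_ig_i$. The functions with index outside $K$ are constant along $V$. Therefore $x^s$ maximizes $\langle p^s,g\rangle$ on $x^s+V$, and $R^s$ is the maximum value.

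The dual objective gives little information about constraints whose multipliers tend to zero. The normalized quantities $R^s(V)$ will serve as Lyapunov functions for those constraints. We begin with two lemmas on concave functions.

**Lemma 3.1.** *Let $p\ge0$ have support $S\subset I$, let $\hat x$ maximize $\langle p,g\rangle$ on $\hat x+V$, and put $W=V\cap N_S$. If $z^k\to\hat x$ mod $V$ and $\liminf_k g_i(z^k)\ge g_i(\hat x)$ for all $i\in S$, then $z^k\to\hat x$ mod $W$.*

**Proof.** After translating $z^k$ by vectors of $W$, we may assume $z^k-\hat x\perp W$. Suppose that $\|z^k-\hat x\|\ge\varepsilon>0$ along a subsequence. The points of the segments $[\hat x,z^k]$ at distance $\varepsilon$ from $\hat x$ have a limit point $x'\in\hat x+V$ with $x'-\hat x\perp W$.

By concavity, $g_i\ge g_i(\hat x)$ at $x'$, and hence on $[\hat x,x']$, for each $i\in S$. Since $\hat x$ maximizes $\langle p,g\rangle$, each of these functions is constant on the segment. Thus $x'-\hat x\in W$, a contradiction. $\square$

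**Lemma 3.2.** *Let $v^k\to y$ and $z^k\to y$ mod $V$. Let $p^k$ be probability vectors such that $v^k$ maximizes $\langle p^k,g\rangle$ on $v^k+V$, with value $R_k$. Then $\{R_k\}$ is bounded below, and*

$$\langle p^k,g(z^k)\rangle\le R_k+o(1)(1+|R_k|).$$

**Proof.** Let $\Pi$ be the orthogonal projection onto $V^\perp$. The first claim follows from $R_k\ge\langle p^k,g(\Pi v^k)\rangle$. Put

$$\varepsilon_k=\|\Pi(z^k-v^k)\|+1/k,\qquad b^k=\Pi v^k-\varepsilon_k^{-1}\Pi(z^k-v^k).$$

Then $\varepsilon_k\to0$, the sequence $\{b^k\}$ is bounded, and $(z^k+\varepsilon_kb^k)/(1+\varepsilon_k)\in v^k+V$. By concavity,

$$\langle p^k,g(z^k)\rangle+\varepsilon_k\langle p^k,g(b^k)\rangle\le(1+\varepsilon_k)R_k.\qquad\square$$

We now compare two consecutive iterations. Suppose $0\notin K$, and write $t_i=g_i(x^s)$ and $\rho=\sum_{i\in K}p_i^{s-1}\psi'(t_i)$. By (2.3), $\rho p_i^s=p_i^{s-1}\psi'(t_i)$. Hence, for every $\tau>a$,

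$$\rho\,(R^s-\tau)+D(\tau)=\psi'(\tau)\big(\langle p^{s-1},t\rangle-\tau\big), \tag{3.2}$$

where

$$D(\tau)=\sum_{i\in K}p_i^{s-1}\big(\psi'(\tau)-\psi'(t_i)\big)(t_i-\tau).$$

Every term of $D(\tau)$ is nonnegative because $\psi'$ is decreasing. This identity takes the place of (A6).

**Lemma 3.3.** *Let $V\neq\{0\}$ and $a<\tau<\infty$. Suppose that, along a subsequence, $x^{s-1}\to y$ and $x^s\to y$ mod $V$, and*

$$\limsup R^{s-1}\le\tau\le\liminf R^s.$$

*Then, along this subsequence,*

$$\sum_{i\in K}p_i^s|g_i(x^s)-\tau|\to0,\qquad p^s-p^{s-1}\to0. \tag{3.3}$$

*If moreover $p^s\to p$ and $S$ is the support of $p$, then*

$$\tau=\sup_{y+V}\,\langle p,g\rangle=\sup_{y+V}\,\min_{i\in S}g_i. \tag{3.4}$$

**Proof.** If $0\in K$, then $\sum_{i\in K}u_i^s\ge1$. In this case (3.1) forces $\tau=0$, and (3.3) follows from (3.1) and Proposition 2.1.

Let $0\notin K$. By Lemma 3.2, the right side of (3.2) is at most $o(1)$. Hence $D(\tau)\le o(1)(1+\rho)$. By (2.4), for each small $\varepsilon>0$,

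$$\sum_{i:\,|t_i-\tau|\ge\varepsilon}p_i^{s-1}(1+\psi'(t_i))\,|t_i-\tau|\le D(\tau)/c_\varepsilon. \tag{3.5}$$

With one fixed $\varepsilon$, this gives $\rho\le\psi'(\tau-\varepsilon)+D(\tau)/(\varepsilon c_\varepsilon)$. It follows that $D(\tau)\to0$. Using (3.5) for every small $\varepsilon$, we obtain

$$\sum_ip_i^{s-1}|\psi'(t_i)-\psi'(\tau)|\to0,\qquad \sum_ip_i^{s-1}\psi'(t_i)|t_i-\tau|\to0.$$

The first limit gives $\rho\to\psi'(\tau)>0$ and $p^s-p^{s-1}\to0$. The second then gives the rest of (3.3).

To prove (3.4), note that $R^s\to\tau$ and that each point of $y+V$ is a limit of points of $x^s+V$. Therefore $\min_{i\in S}g_i\le\langle p,g\rangle\le\tau$ on $y+V$. The function $\omega(x)=\sup_{x+V}\min_{i\in S}g_i$ is concave, never equals $-\infty$, and is finite at $y$. It is thus finite and continuous on $\mathbb R^n$. It is also constant along $V$, so

$$\omega(y)=\lim\omega(x^s)\ge\lim\min_{i\in S}g_i(x^s)=\tau.\qquad\square$$

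The last lemma contains all that we need about polynomials. Its proof uses two standard facts [8]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, a real semialgebraic function of $\theta$ either vanishes for all large $\theta$ or is asymptotic to $c\theta^\alpha$, with $c\ne0$, as $\theta\to\infty$.

**Lemma 3.4.** *Let the data be polynomials. Suppose that, along a subsequence, $x^{s-1}\to y$ and $x^s\to y$ mod $V$, where $V\ne\{0\}$.*

(a) *It is impossible that $R^s\ge R^{s-1}\to\infty$ along this subsequence.*

(b) *Let $p\ge 0$ have support $S$. If $\langle p,g\rangle$ is bounded above on $y+V$, and $g_i(x^s)$ is bounded below along the subsequence for each $i\in S$, then $\operatorname{dist}(x^s,V\cap N_S)$ is bounded along it.*

**Proof.** (a) Suppose the contrary. Then $0\notin K$ by (3.1), and Lemma 3.2 gives

$$\langle p^{s-1},t\rangle\le(1+o(1))R^s.$$

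Taking $\tau=1$ in (3.2), we find $\limsup\rho\le\psi'(1)<1$. Since $\rho$ is an average of values of $\psi'$, for large $s$ we have $\rho=\psi'(\gamma)$ with $\gamma>0$. Now take $\tau=\gamma$ in (3.2) and keep only the terms of $D(\gamma)$ with $t_i<0$. With $t^-=\max(-t,0)$, this gives

$$\langle p^{s-1},t\rangle-R^s=D(\gamma)/\rho\ge(1-\rho)\langle p^s,t^-\rangle.$$

Thus $\langle p^s,t^-\rangle=o(R^s)$.

Consequently, for every $\theta\ge1$ there are a probability vector $p$ on $K$ and a maximizer $x$ of $\langle p,g\rangle$ on $x+V$, with value $R$, such that

$$\operatorname{dist}(x-y,V)\le1/\theta,\qquad R\ge\theta,\qquad\langle p,g(x)^-\rangle\le R/\theta.$$

These conditions are semialgebraic, so we may choose $p(\theta)$, $x(\theta)$ and $R(\theta)$ to be semialgebraic. Since $R(\theta)\ge\theta$, we have $\lim R(2\theta)/R(\theta)\ge2$. Since $p_i(\theta)$ is bounded, there is a constant $C$ such that, as $\theta\to\infty$,

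$$(1-o(1))\,p_i(2\theta)\le p_i(\theta)\le Cp_i(2\theta).$$

Separating the positive and negative parts of $g(x(2\theta))$, we obtain

$$\langle p(\theta),g(x(2\theta))\rangle\ge(1-o(1))R(2\theta).$$

By Lemma 3.2 the left side is at most $(1+o(1))R(\theta)$, a contradiction.

(b) Put $W=V\cap N_S$. If the projections of $x^s$ onto $W^\perp$ are unbounded, then a subsequence of their normalizations converges to a unit vector $e\in V\cap W^\perp$ along which every $g_i$, $i\in S$, is nondecreasing. Since $\langle p,g\rangle$ is bounded above on $y+V$, each polynomial $\theta\mapsto g_i(y+\theta e)$, $i\in S$, is bounded for $\theta\ge0$ and hence constant. So $e\in W$, a contradiction. $\square$

## 4. Convergence analysis

The proof of the main theorem has four parts:

- (i) Sort the multipliers by order of magnitude, and show that the weighted mean at each order converges.
- (ii) Deduce that the primal sequence converges if it has a limit point or if the data are polynomials.
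- (iii) Identify the primal and dual limits.
- (iv) Give conditions on $\psi$ or $f$ that produce a limit point.

Grouping weights by magnitude is familiar from layered interior point methods [23]. Here the groups may change along the sequence, so we index them by a dimension.

For $d=1,\dots,n$, let $\nu_d^s$ be the largest number $\nu$ such that $\dim N_{\{i:\,u_i^s\ge\nu\}}<d$, and put

$$U_d^s=N_{\{i:\,u_i^s>\nu_d^s\}}.$$

Then $\nu_n^s\ge\dots\ge\nu_1^s>0$ and $\dim U_d^s\ge d$. The largest multiplier with index in $K(U_d^s)$ equals $\nu_d^s$.

Call a subsequence *regular* if, along it,

- the sign of each difference $u_i^s-u_k^s$ is constant;
- each ratio $u_i^s/u_k^s$ converges in $[0,\infty]$;
- for each $J\subset I$, either $x^s$ converges mod $N_J$ or $\operatorname{dist}(x^s,N_J)\to\infty$.

A *regular pair* consists of two regular subsequences with index sets $\mathcal S-1$ and $\mathcal S$, called its earlier and later members. Every subsequence contains the later member of a regular pair.

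Along a regular subsequence, $U_d^s$ is a fixed subspace $U_d$. Define

$$V_d=N_{\{i:\,u_i^s/\nu_d^s\to\infty\}},\qquad W_d=N_{\{i:\,u_i^s/\nu_d^s\not\to0\}},\qquad W_{n+1}=\mathbb R^n.$$

Then $W_d\subset U_d\subset V_d$ and $\dim W_d<d\le\dim U_d$. In particular, $V_n=\mathbb R^n$ and $W_1=\{0\}$. The vectors $p^s(V_d)$ converge, and if $S_d$ denotes the support of their limit, then $W_d=V_d\cap N_{S_d}$.

Let $d<n$. If $\nu_d^s/\nu_{d+1}^s\not\to0$, then $V_d=V_{d+1}$ and $W_d=W_{d+1}$. Otherwise $V_d\subset W_{d+1}$, and a comparison of dimensions shows that both spaces have dimension $d$. Thus, for $d=1,\dots,n$,

$$\begin{aligned}\dim W_{d+1}=d&\ \Longrightarrow\ V_d=U_d=W_{d+1},\\ \dim W_{d+1}<d&\ \Longrightarrow\ V_d=V_{d+1},\quad W_d=W_{d+1}.\end{aligned} \tag{4.1}$$

**Proposition 4.1.** *Suppose that $\{x^s\}$ has a limit point, or that the data are polynomials. For each $d=1,\dots,n$ there are a number $\lambda_d\in(a,\infty)$ and a finite family $\mathcal A_d$ of affine subspaces with the following properties.*

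(a) *If $x^s$ converges mod $V_d$ along a regular subsequence, then along it*

$$\sum_{i\in K(V_d)}p_i^s(V_d)\,|g_i(x^s)-\lambda_d|\to0.$$

(b) *If $x^s\to\hat x$ mod $W_d$ along a regular subsequence, then $\hat x+W_d\in\mathcal A_d$.*

(c) *If one member of a regular pair converges to $\hat x$ mod its space $W_d$, then the other member has the same space $W_d$ and also converges to $\hat x$ mod $W_d$.*

**Proof.** We use downward induction on $d$. For $d=n+1$, properties (b) and (c) hold with $\mathcal A_{n+1}=\{\mathbb R^n\}$. We set $\lambda_{n+1}=0$. Property (a) will not be needed for this index.

Assume the assertions for $d+1$. Call a regular subsequence *fresh* if $\dim W_{d+1}=d$ and $x^s$ converges mod $W_{d+1}$ along it. For $d=n$, every regular subsequence is fresh. By the induction hypothesis and (4.1), the members of a regular pair are either both fresh or both not fresh. In the first case they have the same space $V=V_d=U_d$ and the same limit $y$ mod $V$, and $y+V\in\mathcal A_{d+1}$.

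*Step 1: a scalar sequence.* Choose $M$ larger than the distance from the origin to each member of $\mathcal A_{d+1}$. For all $s\ge1$ put

$$Q^s=\begin{cases}R^s(U_d^s)&\text{if }\operatorname{dist}(x^s,U_d^s)\le M,\\ \lambda_{d+1}&\text{otherwise.}\end{cases}$$

Along a fresh subsequence, $Q^s=R^s(V)$ for large $s$.

We claim that $Q^s\to\lambda_{d+1}$ along every regular subsequence that is not fresh. This is clear if $\operatorname{dist}(x^s,U_d)\to\infty$. Otherwise $x^s$ converges mod $U_d$, and hence mod $V_d$. Since the subsequence is not fresh, (4.1) gives $V_d=V_{d+1}$. Now $K(U_d)\subset K(V_d)$, and the sums of the multipliers over both sets are of exact order $\nu_d^s$. Property (a) for $d+1$ therefore gives $R^s(U_d)\to\lambda_{d+1}$, which proves the claim.

*Step 2: $Q^s$ has a limit in the extended reals.* We use the standard crossing argument for a Lyapunov function with finitely many critical values (compare [3]). The set

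$$\mathcal C=\{\lambda_{d+1}\}\cup\Big\{\sup_A\min_{i\in S}g_i:\ A\in\mathcal A_{d+1},\ \emptyset\ne S\subset I\Big\}$$

is finite. Also $\liminf Q^s\ge a$, because $g_i(x^s)>a$ for $i\ge1$ and $g_0(x^s)\to0$.

Suppose that $Q^s$ has no limit, and choose $\tau\notin\mathcal C$ strictly between its lower and upper limits. There is a regular pair along which $Q^{s-1}\le\tau<Q^s$. If the pair is not fresh, Step 1 gives $\tau=\lambda_{d+1}$. If it is fresh, (3.4) gives $\tau\in\mathcal C$. Both are contradictions. Let $\lambda_d=\lim Q^s$.

*Step 3: $a<\lambda_d<\infty$.* Suppose not. Then $\lambda_d\ne\lambda_{d+1}$, so every regular subsequence is fresh. Lemma 3.2 excludes $\lambda_d=-\infty$.

Let $\lambda_d=+\infty$. This is impossible if $\{x^s\}$ has a limit point, since $Q^s$ is bounded wherever $x^s$ is. If the data are polynomials, a regular pair with $Q^s\ge Q^{s-1}$ contradicts Lemma 3.4(a).

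It remains to exclude $\lambda_d=a>-\infty$. In this case $\{x^s\}$ is bounded by (2.1). Since every regular pair is fresh, $U_d^s$ is eventually a fixed subspace $V$, and $R^s(V)\to a$. By (3.1), $0\notin K=K(V)$. All the values $g_i(x^s)$, $i\in K$, exceed $a$, so the total weight $p^s$ of the indices with $g_i(x^s)>a/2$ tends to zero. Hence

$$\limsup\frac{\sum_{i\in K}u_i^{s-1}}{\sum_{i\in K}u_i^s}=\limsup\sum_{i\in K}\frac{p_i^s}{\psi'(g_i(x^s))}\le\frac1{\psi'(a/2)}<1.$$

This contradicts the boundedness of $\{u^s\}$.

*Step 4: properties* (a)–(c) *in the fresh case.* Apply Lemma 3.3 with $\tau=\lambda_d$ to a fresh pair. It gives (a) for the later member. Every subsequence of a fresh subsequence contains the later member of a fresh pair, so (a) holds along all fresh subsequences.

The lemma also shows that the two members of a fresh pair have the same limit $p$ of the weights. They therefore have the same $S_d$ and $W_d$. By (a), $g_i\to\lambda_d$ along both members for $i\in S_d$.

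Suppose that one member converges to $\hat x$ mod $W_d$. Then $\hat x\in y+V$ and $g_i(\hat x)=\lambda_d$ for $i\in S_d$. By (3.4), $\hat x$ maximizes $\langle p,g\rangle$ on $y+V$. Lemma 3.1 shows that the other member also converges to $\hat x$ mod $W_d$, which is (c). Applied to constant sequences, the same lemma gives

$$\hat x+W_d=\{x\in y+V: g_i(x)\ge\lambda_d\text{ for all } i\in S_d\}.$$

There are only finitely many such sets, because $y+V\in\mathcal A_{d+1}$. We obtain (b) by adding those that occur to $\mathcal A_{d+1}$, and we call the resulting family $\mathcal A_d$.

*Step 5: properties* (a)–(c) *in the other case.* Each of the hypotheses in (a)–(c) implies convergence mod $V_d$. If the subsequence concerned is not fresh, then (4.1) gives $\dim W_{d+1}<d$, $V_d=V_{d+1}$ and $W_d=W_{d+1}$. Step 1 gives $\lambda_d=\lambda_{d+1}$. Thus (a) and (b) follow from the induction hypothesis. In (c), the induction hypothesis shows that the other member has the same $W_{d+1}$ and the same limit, and its space $W_d$ equals $W_{d+1}$ by (4.1). $\square$

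**Proposition 4.2.** *If $\{x^s\}$ has a limit point, or if the data are polynomials, then $\{x^s\}$ converges.*

**Proof.** We first show that a limit point exists in the polynomial case. Take a regular pair. Its later member trivially converges mod $W_{n+1}$. Suppose that it converges mod $W_{d+1}$. If $\dim W_{d+1}<d$, then $W_d=W_{d+1}$. If $\dim W_{d+1}=d$, the pair is fresh, and Proposition 4.1(a) and (3.4) provide the hypotheses of Lemma 3.4(b). Then $\operatorname{dist}(x^s,W_d)$ is bounded. In both cases, by regularity, the later member converges mod $W_d$. Since $W_1=\{0\}$, we obtain a limit point.

Now let $\hat x$ be a limit point. By Proposition 4.1(b) with $d=1$, there are only finitely many limit points. Choose a closed ball about $\hat x$ that contains no other. If $\{x^s\}$ does not converge, there is a regular pair with $x^{s-1}$ inside the ball and $x^s$ outside it. Along this pair $x^{s-1}\to\hat x$, and then Proposition 4.1(c) gives $x^s\to\hat x$, a contradiction. $\square$

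For convergence of the whole dual sequence we use a local condition, which holds whenever $\psi''(0)<0$ and $\psi'''(0)$ exists:

**(R)** $\psi'(t)=1-\kappa_0t+O(t^2)$ as $t\to0$, for some $\kappa_0>0$.

**Proposition 4.3.** *If $x^s\to x^*$, then $x^*$ is the lexicographic center of $X^*$, and every limit point of $\{u^s\}$ is dual optimal. If* (R) *also holds, then $\{u^s\}$ converges.*

**Proof.** If $g_i(x^*)<0$ for some $i\ge1$, then $u_i^s\to\infty$ by (2.3). So $x^*$ is feasible. Let $w$ be a limit point of $\{u^s\}$. By Proposition 2.1, $x^*$ minimizes $L(\cdot,w)$ and $w_ig_i(x^*)=0$ for $i=1,\dots,m$. Hence $x^*$ and $w$ are optimal.

Let $x\ne x^*$ be another optimal point, let $V$ be the line spanned by $x-x^*$, and put $K=K(V)$. Since $f$ is constant on $[x^*,x]$, we have $0\notin K$. Let $p$ be a limit point of $p^s(V)$, with support $S$. Then $x^*$ maximizes $\langle p,g\rangle$ on $x^*+V$. As $V\cap N_S=\{0\}$, Lemma 3.1 shows that $g_i(x)<g_i(x^*)$ for some $i\in S$.

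If some $k\in K$ had $g_k(x^*)<g_i(x^*)$, then (2.3) would give $u_i^s/u_k^s\to0$, contrary to $i\in S$. Therefore

$$\min_{k\in K}g_k(x)<\min_{k\in K}g_k(x^*).$$

The constraints with index outside $K$ take the same values at $x$ and $x^*$. So the ordered vector of $x$ is lexicographically smaller than that of $x^*$.

The last assertion follows by the quasi-Fejér method used in [9]. Put

$$H(u)=\sum_{i=1}^m\big(w_i\log(w_i/u_i)-w_i+u_i\big),$$

with $0\log0=0$. The numbers $t_i=g_i(x^s)$ stay in a compact subinterval of $(a,\infty)$. Hence (R) gives

$$\begin{aligned}H(u^s)-H(u^{s-1})&=\sum_{i=1}^m\Big(u_i^s\big(1-1/\psi'(t_i)\big)-w_i\log\psi'(t_i)\Big)\\&\le\kappa_0\sum_{i=1}^m(w_i-u_i^s)t_i+C\sum_{i=1}^m(w_i+u_i^s)t_i^2.\end{aligned}$$

The first sum in the last line equals $h(u^s)-L(x^s,w)$, which is nonpositive because $w$ is dual optimal. If $u^{s-1}\ge w/2$, the second term is at most $C'\Delta_s$, again by (R).

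Take any $\varepsilon>0$ so small that $H(u)\le2\varepsilon$ implies $u\ge w/2$. Choose $s_0$ with $H(u^{s_0})\le\varepsilon$ and $C'\sum_{s>s_0}\Delta_s\le\varepsilon$. By induction, $H(u^s)\le2\varepsilon$ for all $s\ge s_0$. Thus $H(u^s)\to0$ and $u^s\to w$. $\square$

**Proposition 4.4.** *The sequence $\{x^s\}$ has a limit point if $\psi$ is a barrier, if $f$ has bounded level sets, or if there are $c,\kappa>0$ such that*

$$\psi'(t)\ge ce^{-\kappa t}\quad\text{for all }t>a. \tag{4.2}$$

**Proof.** The sequence $f(x^s)$ is bounded. Together with (2.1), this settles the first two cases.

Assume (4.2). Then $u_i^s\ge u_i^0c^s\exp(-\kappa\sum_{k=1}^sg_i(x^k))$. Since $\{u^s\}$ is bounded, the averages $s^{-1}\sum_{k=1}^sg_i(x^k)$ are bounded below. By Jensen's inequality and (2.1), the points $\bar x^s=s^{-1}\sum_{k=1}^sx^k$ are bounded.

Put $G=f-\sum_{i=1}^mg_i$ and $B(x)=G(x)-G(0)-\langle\nabla G(0),x\rangle\ge0$. The averages of $B(x^k)$ are bounded, so $B(x^s)$ is bounded along a subsequence. Let $A$ be the subspace of directions along which all the data are affine. The function $B$ is constant along $A$, and by (F) its zero set is exactly $A$. Its restriction to $A^\perp$ therefore has bounded level sets. Hence the projections $y^s$ of $x^s$ onto $A^\perp$ are bounded along the subsequence.

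To bound the remaining component we use a sign argument from the theory of weighted least squares [19,21]. Refine the subsequence so that each $g_i(x^s)$ has a constant sign, positive, negative or zero. Fix one of its indices $r\ge2$ and put $\zeta=u^{r-1}-u^r$. Then $\zeta_i$ has the same sign as $g_i(x^s)$.

The functions $L(\cdot,u^r)$ and $L(\cdot,u^{r-1})$ are bounded below and affine along $A$, so they are constant along $A$. The same is true of their difference $\sum_i\zeta_ig_i$. Thus, along the subsequence,

$$\sum_{i=1}^m|\zeta_i|\,|g_i(x^s)|=\sum_{i=1}^m\zeta_ig_i(x^s)=\sum_{i=1}^m\zeta_ig_i(y^s),$$

and the right side is bounded. Since $g_i(x^s)=0$ whenever $\zeta_i=0$, all the $g_i(x^s)$ are bounded along the subsequence. By (2.1), so is $x^s$. $\square$

Propositions 2.1 and 4.2–4.4 together prove our main result.

**Theorem 4.5.** *Assume* (P1), (P2) *and* (F). *Let $\psi\in\Psi$, $\mu>0$ and $u^0>0$ be arbitrary, and let $\{x^s,u^s\}$ be an NR sequence. Then either $\|x^s\|\to\infty$, or the following hold:*

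- (i) *the whole sequence $\{x^s\}$ converges to the lexicographic center of $X^*$;*
- (ii) *$\{u^s\}$ is bounded and all its limit points are dual optimal, and it converges if* (R) *holds;*
- (iii) $\lim f(x^s)=\lim h(u^s)=f^*$.

*Conclusions* (i)–(iii) *hold in each of the following cases:*

- (a) *$f,g_1,\dots,g_m$ are polynomials;*
- (b) *$\psi$ is a barrier;*
- (c) *$\psi'(t)\ge ce^{-\kappa t}$ on $(a,\infty)$ for some $c,\kappa>0$;*
- (d) *$f$ has bounded level sets.*

Hypothesis (A6) implies (1.1), which is the special case $c=1$, $\kappa=-\psi''(0)$ of (c). For faithfully convex data, case (c) therefore weakens the hypothesis on $\psi$ in [15, Theorem 4.9] and strengthens its primal conclusion. In cases (a) and (d), primal convergence needs no hypothesis on $\psi\in\Psi$. Condition (R) serves only to make the proof of dual convergence self-contained. For the class of [15], convergence of $\{u^s\}$ to some limit is Proposition 4.5(i) of that paper, and the new information in (ii) is that the limit is optimal.

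## 5. Examples

Throughout this section (P1) and (P2) are in force. All the scaling functions below satisfy (R), so "convergence" means convergence of the whole primal-dual sequence to an optimal pair.

### 5.1. Exponential and modified barrier functions

The function $1-e^{-t}$ falls under case (c) of Theorem 4.5. The functions $\log(1+t)$ and $t/(1+t)$ fall under case (b). All three give convergence on every faithfully convex program.

### 5.2. Quadratic-logarithmic and log-sigmoid functions

The quadratic-logarithmic function of Ben-Tal, Yuzefovich and Zibulevsky (see [4] and [15, (6.1)]) is determined by

$$\psi'(t)=\begin{cases}1/(1+t)&\text{if }t\ge-\tfrac12,\\ -4t&\text{if }t\le-\tfrac12.\end{cases} \tag{5.1}$$

It violates (1.1), since $\psi''(0)=-1$ and $\psi'(-3)=12<e^3$. The log-sigmoid function [14] is determined by

$$\psi'(t)=\frac{2}{1+e^t}=\frac{e^{-t/2}}{\cosh(t/2)}, \tag{5.2}$$

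and it violates (1.1) at every $t\ne0$.

For both functions, Theorem 4.5 shows that every NR sequence converges on convex polynomial programs. The same holds on faithfully convex programs whose objective has bounded level sets.

### 5.3. A safeguarded quadratic-logarithmic function

Fix any $T\ge3$. Keep (5.1) for $t\ge-T$, and put

$$\psi'(t)=4Te^{-(t+T)/T}\quad\text{for }t\le-T.$$

The resulting $\psi$ is twice continuously differentiable and still violates (1.1). It satisfies (4.2) with $c=\kappa=1/T$, so it gives convergence on every faithfully convex program. The change can be made arbitrarily far from the origin. The next section shows that some change is necessary.

## 6. An analytic program on which the method fails

We consider scaling functions $\psi\in\Psi$ with $a=-\infty$ such that, for some integer $q\ge2$,

$$\pi(b):=\psi'(b)^{q-1}\psi'(-b^2)\to0\quad\text{as }b\to\infty. \tag{6.1}$$

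This holds with $q=4$ for (5.1) and with $q=2$ for (5.2). It means that a multiplier shrinks over a cycle in which its constraint has slack $b$ for $q-1$ iterations and is violated by $b^2$ once.

We prescribe such a trajectory and then fit a convex objective to it, in the spirit of [5]. Analyticity comes from the following result of Azagra.

**Theorem 6.1** ([2]). *Let $F:\mathbb R^n\to\mathbb R$ be convex, and suppose that $F-\ell$ is coercive for some linear function $\ell$. For every continuous $\varepsilon:\mathbb R^n\to(0,\infty)$ there is a real analytic convex function $f$ with $|f-F|\le\varepsilon$ on $\mathbb R^n$.*

**Theorem 6.2.** *Let $\psi\in\Psi$ have $a=-\infty$ and satisfy* (6.1), *and let $\mu>0$. There are a real analytic convex function $f$ on $\mathbb R^{q+1}$ and a nonempty open set of initial multipliers with the following properties. The problem $\min\{f(x):x\ge0\}$ satisfies* (P1) *and* (P2). *From each of these initial multipliers all the subproblems* (2.2) *are solvable, and every NR sequence satisfies*

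$$u^s\to0,\qquad \lim f(x^s)=\lim h(u^s)=h(0)<f^*,$$

$$\|x^s\|\to\infty,\qquad \Big\|s^{-1}\sum_{k=1}^sx^k\Big\|\to\infty.$$

**Proof.** It suffices to treat $\mu=1$, since the objective $f(\mu x)/\mu$ then serves for general $\mu$. Write $x=(y,z)\in\mathbb R\times\mathbb R^q$. Below, $C$ and $c$ denote positive constants that depend only on $\psi$ and $q$.

*Step 1: a reference trajectory.* Choose $b_1\ge1$ such that $\pi(b)\le(\psi'(2)/4)^q$ for $b\ge b_1$. The function

$$\Lambda(b)=b\,\psi'(-b^2)/\psi'(b)^{q-1}$$

is continuous and increasing for $b\ge1$, and $\Lambda(b)\ge b$. Define $b_k$ by $\Lambda(b_k)=k\Lambda(b_1)$. Then $b_k\to\infty$ and $b_k\le Ck$.

For $s=q(k-1)+j$ with $1\le j\le q$, put $\xi^s=(y_s,z^s)$, where

$$y_s=1+2^{-s},\qquad z^s_j=-b_k^2,\qquad z_i^s=b_k\quad(i\ne j).$$

For a parameter $\eta>0$, define $\hat u^s=(w_s,v^s)$ by

$$\hat u^0=(1,\eta,\dots,\eta),\qquad \hat u_i^s=\hat u_i^{s-1}\psi'(\xi_i^s).$$

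Let $\delta>0$ satisfy $\psi'(1)=e^{-10\delta}$. Then

$$\psi'(2)^s\le w_s\le e^{-10\delta}w_{s-1}.$$

At the start of the $k$th cycle, all coordinates of $v$ equal $\beta_k=\eta\,\pi(b_1)\cdots\pi(b_{k-1})$. During that cycle they lie between $\beta_k/\Lambda(b_k)$ and $\beta_k\Lambda(b_k)$. For $s$ in that cycle we have $\beta_k\le C\eta4^{-s}w_s$. In particular, $\hat u^s\to0$.

*Step 2: a nonsmooth objective.* For $\theta>0$ define the box

$$B_s(\theta)=\{u>0:|\log(u_i/\hat u_i^s)|\le\theta\text{ for all }i\}.$$

Let $s$ belong to the $k$th cycle, and let $(w,v)\in B_s(3\delta)$. For every $r\ge1$,

$$\langle v,z^r\rangle\le\sup_{b\ge0}\Big(Ck\beta_kb-\frac{\beta_kb^2}{Ck}\Big)\le Ck^3\beta_k.$$

Also $-\langle v,z^s\rangle\le Ck^3\beta_k$. Since $k\le s$, we obtain

$$\langle v,z^r-z^s\rangle\le C\eta\,2^{-s}w_s. \tag{6.2}$$

Put $\alpha_s=e^{-5\delta}\sum_{l\ge s}w_l(y_l-y_{l+1})$. For $r>s$ we have $\alpha_s-\alpha_r\le e^{-5\delta}w_s(y_s-y_r)$. For $r<s$ we have $\alpha_r-\alpha_s\ge e^{5\delta}w_s(y_r-y_s)$. Since $e^{-3\delta}w_s\le w\le e^{3\delta}w_s$, in both cases

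$$\alpha_r-\alpha_s-w(y_r-y_s)\ge c\,w_s|y_r-y_s|\ge c\,2^{-s-1}w_s.$$

Comparing with (6.2), we can fix $\eta$ so small that

$$\alpha_s+\langle u,\xi^r-\xi^s\rangle\le\alpha_r\quad\text{for all } r,s\ge1,\ u\in B_s(3\delta).$$

Consequently the convex function

$$F(x)=\sup\{\alpha_s+\langle u,x-\xi^s\rangle: s\ge1,\ u\in B_s(3\delta)\}$$

satisfies $F(\xi^s)=\alpha_s$ for all $s$. It is finite everywhere because the slopes are bounded. The compact box $B_s(2\delta)$ lies in the interior of $B_s(3\delta)$, so there is $\gamma_s>0$ such that

$$F(x)\ge F(\xi^s)+\langle u,x-\xi^s\rangle+\gamma_s\|x-\xi^s\|\quad\text{for all }x\text{ and all }u\in B_s(2\delta). \tag{6.3}$$

In particular, $F-\langle\hat u^1,\cdot\rangle$ is coercive.

*Step 3: an analytic objective.* Choose $\sigma_s\in(0,1)$ such that

$$|\log\psi'(x_i)-\log\psi'(\xi_i^s)|\le2^{-s}\delta\quad\text{for all }i,\text{ whenever }\|x-\xi^s\|\le\sigma_s.$$

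Since $\|\xi^s\|\to\infty$, these balls form a locally finite family. So there is a continuous $\varepsilon:\mathbb R^{q+1}\to(0,1]$ with $\varepsilon\le\gamma_s\sigma_s/3$ on the $s$th ball, for every $s$. Let $f$ be given by Theorem 6.1. Then $f-\langle\hat u^1,\cdot\rangle$ is coercive. As $\hat u^1>0$, the function $f$ is coercive on the nonnegative orthant, and (P1) holds. Condition (P2) is clear.

*Step 4: the NR sequence follows the reference trajectory.* Let $u^0\in B_0(\delta)$. We show by induction that $u^s\in B_s((2-2^{-s})\delta)$.

Assume this for $s-1$. Then the vector with coordinates $u_i^{s-1}\psi'(\xi_i^s)$ lies in $B_s(2\delta)$. Let $\Theta(x)=f(x)-\sum_iu_i^{s-1}\psi(x_i)$ be the objective of (2.2). By (6.3) and the concavity of $\psi$,

$$\Theta(x)-\Theta(\xi^s)\ge\gamma_s\sigma_s-\tfrac23\gamma_s\sigma_s>0\quad\text{whenever }\|x-\xi^s\|=\sigma_s.$$

Hence the convex function $\Theta$ attains its minimum, and every minimizer $x^s$ satisfies $\|x^s-\xi^s\|<\sigma_s$. By the choice of $\sigma_s$, the update (2.3) increases each logarithmic error by at most $2^{-s}\delta$. This completes the induction.

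*Step 5: conclusions.* Step 4 gives $u^s\to0$. The sum of the coordinates of $\xi^s$ tends to $-\infty$. The same is then true of $x^s$ and of its averages, so their norms tend to infinity.

For every $x$ we have $h(u^s)\le L(x,u^s)\to f(x)$. With Proposition 2.1, this gives

$$\lim f(x^s)=\lim h(u^s)=\inf f=h(0).$$

Suppose that this infimum were attained. Since $f$ has an unbounded level set, its set of minimizers would contain a half-line, and by analyticity a whole line. This contradicts the coercivity of $f-\langle\hat u^1,\cdot\rangle$. The constrained minimum $f^*$ is attained, and therefore $f^*>h(0)$. $\square$

Thus conclusions (i), (ii) and (iv) of [15, Theorem 4.9] can all fail for the quadratic-logarithmic function, even when the data are analytic and the constraints are linear.

## 7. Concluding remarks

Under (P1) and (P2), strict concavity of the scaling function is enough for primal convergence of the NR method on convex polynomial programs. On faithfully convex programs, primal convergence can fail only by escape to infinity. A barrier or an exponential minorant of $\psi'$ prevents this, while the quadratic penalty branch of (5.1) does not.

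Several questions remain. Conditions (4.2) and (6.1) are not complementary, so we have not characterized the scaling functions that give convergence on all analytic programs. Theorem 4.5 says nothing about data that are not faithfully convex, where the ergodic theorem of [15] still applies under (A6). Finally, our argument uses compactness and exact minimization. It gives neither a rate of convergence nor a stopping rule for the subproblems.
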